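# Block coordinate descent under Hölder continuity with oracle complexity sublinear in the number of blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a nonconvex function that is bounded below and satisfies a Hölder descent inequality on each of $q$ blocks of variables, with smallest exponent $\beta$. The cost of a method is its total number of exact evaluations of the function and of partial gradients. The known bounds for bringing every partial gradient below $\epsilon$ are of order $q\,\epsilon^{-(1+\beta)/\beta}$. We present a randomized block coordinate method whose expected cost has a leading term of order $q^{(1+\beta)/(1+3\beta)}\epsilon^{-(1+\beta)/\beta}$, which is $\sqrt q\,\epsilon^{-2}$ in the Lipschitz case. The method needs neither the Hölder constants nor the exponents, and it certifies its output. When partial gradients are measured in the Euclidean norm, $\epsilon$ is small and the blocks are sufficiently large, we prove that this order is optimal among randomized methods and that deterministic methods cannot avoid the factor $q$.

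**Keywords:** Block coordinate descent methods, Hölder continuity, adaptive sampling, complexity, lower bounds

## 1 Introduction

This paper deals with the problem

$$\min f(x)\quad\text{s.t.}\quad x\in\mathbb R^n,\tag{1}$$

where $f$ is continuously differentiable, not necessarily convex, and the variables are split into $q$ blocks. Block coordinate descent (BCD) methods access $f$ through its values and its partial gradients $\nabla_{(i)}f$. We count each such evaluation as one *oracle call*, and we say that $x$ is *$\epsilon$-stationary* if

$$\max_{1\le i\le q}\|\nabla_{(i)}f(x)\|\le\epsilon.\tag{2}$$

Condition (2) implies $\|\nabla f(x)\|_\infty\le\epsilon$. The two are equivalent when every block is a single variable.

In [1], Amaral, Andreani, Secchin and Silva analyze a BCD method with quadratic regularization under blockwise Hölder conditions, extending the Lipschitz theory of [3]. With $\beta$ the smallest exponent, their method reaches $\|\nabla f(x)\|_\infty\le\epsilon$ within $\mathcal O(\epsilon^{-2/\beta})$ outer iterations [1, Theorem 6]. A stricter descent test lowers this to $\mathcal O(\epsilon^{-(1+\beta)/\beta})$ [1, Theorem 8]. An outer iteration may inspect all the blocks before it finds one to update, so the resulting bound on oracle calls is $\mathcal O(q\,\epsilon^{-(1+\beta)/\beta})$. The multiobjective extension [12] is likewise bounded by one full gradient per iteration.

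In [9], the random selection of [11] is studied under Hölder conditions. For blocks with equal constants, the bound is again $\mathcal O(q\,\epsilon^{-(1+\beta)/\beta})$, for a measure that dominates the one in (2). In [16], the exponent $(1+\beta)/\beta$ is proved optimal for first-order methods in every dimension $n\ge4+3/\beta$. In [15], it is shown that in high dimension $\Omega(n\epsilon^{-2})$ function values are needed to make the Euclidean norm of the whole gradient small. Derivative-free methods with a weaker dependence on the dimension rely on additional structure, such as sparse gradients [4].

We show that, for criterion (2) and hence for the criterion of [1], the factor $q$ can be replaced by a smaller power of $q$ without any such structure. The reason is a dichotomy. If many partial gradients are of moderate size, a random block gives a useful decrease. If not, a large partial gradient stands out, and a few function values locate it. To the best of our knowledge, this gives the first bound for this problem class whose leading term is sublinear in $q$.

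Several ingredients have precedents. Gradient-dependent sampling of coordinates is studied in [13], and sampling by squared magnitude from linear measurements goes back to [10]. Our search procedures follow the halving and elimination ideas of adaptive sensing [6, 7, 8]. The lower bound uses the chains and the radial truncation of [5], and hides a signal in Gaussian noise as in [2]. Its multiscale recursion is in the spirit of Whitney's example [14]. Other recursive hard functions appear in [15, 16].

### 1.1 Summary of our contributions

Throughout the paper,

$$p=\frac{1+\beta}{\beta}\ge2,\qquad \gamma=\frac p{p+2}=\frac{1+\beta}{1+3\beta}\in\Big[\frac12,1\Big).$$

- Under the Hölder assumption of [1], with $f$ bounded below and exact evaluations, we obtain a certified $\epsilon$-stationary point with $\mathcal O(q+q^\gamma\epsilon^{-p})$ expected oracle calls, plus additive polylogarithmic terms (Theorem 5).
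- A simpler version of the method has explicit constants and loses only a factor $(\log_2q)^\gamma$ (Theorem 4).
- For criterion (2), small $\epsilon$ and sufficiently large blocks, every randomized method needs $\Omega(q^\gamma\epsilon^{-p})$ calls and every deterministic method needs $\Omega(q\,\epsilon^{-p})$ calls (Theorem 6).

The improvement concerns the total number of calls. Our bound on the evaluations of $f$ alone is larger than that of [1], because function values take over the task of selecting blocks.

### 1.2 Notation and organization of the paper

We write $\|\cdot\|$ for the Euclidean norm. The matrix $U_i\in\mathbb R^{n\times n_i}$ embeds block $i$ into $\mathbb R^n$, so that $x_{(i)}=U_i^Tx$ and $\nabla_{(i)}f=U_i^T\nabla f$. The letters $C$ and $c$ denote positive constants that depend only on $\beta$ and may change between occurrences.

Section 2 presents the method and its analysis. Section 3 proves the lower bounds, and Section 4 concludes.

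## 2 BCD with block selection by function values

In this section $q=2^D$ with $D\ge1$. This loses no generality, since we may add at most $q$ scalar blocks on which $f$ does not depend. We place the blocks at the leaves of a complete binary tree and identify each node with the set of blocks below it.

Fix $y\in\mathbb R^n$ and $\tau>0$. A *probe* of a node $S$ is the random number

$$\frac{\|v\|}{\tau^3}\Big[f\Big(y+\tau^3\frac v{\|v\|}\Big)-f(y)\Big]+\epsilon\sqrt{\frac{|S|}q}\,\omega.\tag{3}$$

Here $v$ is standard Gaussian on the variables of the blocks in $S$ and zero elsewhere, and $\omega$ is a standard Gaussian scalar. Both are drawn independently for each probe. Once $f(y)$ is known, a probe costs one call. We write

$$g_i=\|\nabla_{(i)}f(y)\|/\epsilon .$$

**Algorithm 1** (BCD with probing)

Let $x^0\in\mathbb R^n$, $\epsilon\in(0,1)$, $\sigma_{\rm ini}>0$ and $\{\tau_k\}\subset(0,1]$. Set $\sigma_0=\dots=\sigma_D=\sigma_{\rm ini}$. Iteration $k=0,1,\dots$ consists of the following steps.

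**Step 1:** Set $\tau=\tau_k$, draw $y$ uniformly from $x^k+[-\tau,\tau]^n$ and evaluate $f(y)$.

**Step 2:** Select a block $i$ by one of three rules, chosen at random.

- *Scan*, with probability $1/(3q)$. Evaluate all partial gradients at $y$. If $y$ satisfies (2), stop and return $y$. Otherwise select a block with the largest $g_i$.
- *Tournament*, with probability $1/(3D)$. Start at the root. Take two probes of each child and move to the child with the larger sum of squares. Repeat until a leaf $i$ is reached.
- *Uniform*, with the remaining probability, which is at least $1/2$. Draw $i$ uniformly.

**Step 3:** Evaluate $\nabla_{(i)}f(y)$. If $g_i\le1/q$, end the iteration with $x^{k+1}=x^k$. Otherwise let $j\in\{0,\dots,D\}$ be the smallest index with $g_i>2^{-j}$.

**Step 4:** Put $s=-\nabla_{(i)}f(y)/(2\sigma_j)$ and $x^{\rm trial}=y+U_is$. If $f(x^{\rm trial})>f(y)-\sigma_j\|s\|^2$, double $\sigma_j$ and repeat this step. Otherwise let $x^{k+1}$ be whichever of $x^k$ and $x^{\rm trial}$ has the smaller value of $f$.

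Step 4 is the regularized step of [1, 3] with a zero model matrix. We keep one parameter $\sigma_j$ for each dyadic size of the partial gradient, because the appropriate regularization depends on that size when $\beta<1$. The perturbation in Step 1 makes the difference quotients in (3) reliable under the following hypotheses, which prescribe no modulus of continuity for $\nabla f$.

**Assumption 1.** Each block $i$ has constants $L_i>0$ and $\beta_i\in(0,1]$ for which

$$f(x+U_is)\le f(x)+\langle\nabla_{(i)}f(x),s\rangle+L_i\|s\|^{1+\beta_i},\qquad x\in\mathbb R^n,\ s\in\mathbb R^{n_i}.$$

**Assumption 2.** There is $\Delta<\infty$ with $f(x^0)-\inf f\le\Delta$.

The first is Assumption 1 of [1]. The second is slightly stronger than Assumption 3 of [1], which bounds $f$ only along the iterates. We set

$$\beta=\min_i\beta_i,\quad L=\max_iL_i,\quad M=\max\Big\{\sigma_{\rm ini},\max_i(2L_i)^{1/\beta_i}\Big\},\quad \delta=\frac{\epsilon^p}{4M},$$

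and we measure the usefulness of a block by

$$\varphi(g)=\begin{cases}1,&g>1,\\ (g/2)^p,&1/q<g\le1,\\ 0,&g\le1/q.\end{cases}$$

The first lemma shows that Step 4 is well defined and quantifies the decrease.

**Lemma 1.** *Under Assumption 1, every accepted trial point satisfies $f(x^{\rm trial})\le f(y)-\delta\varphi(g_i)$. The number of rejected trial points in a whole run is at most*

$$N_{\rm rej}=(D+1)\log_2\big(M(q/\epsilon)^{p-2}/\sigma_{\rm ini}\big).$$

*Proof.* Let $a=2^{-j}\epsilon$, so that $a<1$ and $a<\|\nabla_{(i)}f(y)\|$. Since $\sigma_j\|s\|^2=\frac12\|\nabla_{(i)}f(y)\|\|s\|$, Assumption 1 guarantees acceptance when $2L_i\|s\|^{\beta_i}\le\|\nabla_{(i)}f(y)\|$, that is, when

$$2\sigma_j\ge(2L_i)^{1/\beta_i}\|\nabla_{(i)}f(y)\|^{1-1/\beta_i}.$$

The right-hand side is at most $Ma^{2-p}$. Hence $\sigma_j\le Ma^{2-p}$ throughout the run. As $a\ge\epsilon/q$, the bound on rejections follows.

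An accepted point decreases $f(y)$ by at least $a^2/(4\sigma_j)\ge\delta2^{-jp}$. Finally, $j=0$ if $g_i>1$, and $2^{-j}\ge g_i/2$ otherwise. □

An *ideal probe* is obtained from (3) by replacing its first term with $\langle\nabla f(y),v\rangle$. It is a centered Gaussian variable with variance $\epsilon^2w(S)$, where

$$w_i=g_i^2+\frac1q,\qquad w(S)=\sum_{i\in S}w_i.$$

We also put

$$W=\sum_{i=1}^qw_i,\qquad H=\sum_{g_i>1}w_i,\qquad \nu=\sum_{1/q<g_i\le1}g_i^2,$$

and note that $W-H\le\nu+2$.

**Lemma 2.** *With ideal probes, the tournament selects block $i$ with probability $w_i/W$. If, in addition, $y$ is not $\epsilon$-stationary, the block selected in Step 2 satisfies*

$$\mathbb E[\varphi(g_i)\mid y]\ge\frac1\kappa,\qquad\kappa=\min\{3q,\ 30(qD)^\gamma\}.\tag{4}$$

*Proof.* For siblings $S$ and $S'$, the two sums of squares are independent exponential variables with means $2\epsilon^2w(S)$ and $2\epsilon^2w(S')$. Thus $S$ wins with probability $w(S)/(w(S)+w(S'))$. These ratios telescope along the path to $i$.

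If $y$ is not $\epsilon$-stationary, then $H>1$. The tournament therefore selects a block with $g_i>1$ with probability $H/W\ge1/(\nu+3)$. For the uniform rule, Jensen's inequality gives

$$\frac1q\sum_i\varphi(g_i)\ge\Big(\frac\nu{4q}\Big)^{p/2}.\tag{5}$$

Adding the contributions of the three rules, we obtain

$$\mathbb E[\varphi(g_i)\mid y]\ge\frac1{3q}+\frac1{3D(\nu+3)}+\frac12\Big(\frac\nu{4q}\Big)^{p/2}.$$

Let $m=(4qD)^\gamma$, so that $2D\le m\le4(qD)^\gamma$. If $\nu\ge m/D$, the last term is at least $1/(2m)$, because $(1-\gamma)p/2=\gamma$. Otherwise the middle term is at least $2/(15m)$. Both cases give (4). □

Next we compare actual probes with ideal ones. Define

$$G=e\sqrt q\,(\Delta+L),\qquad \tau_*=\Big(\frac{\min\{\epsilon,\delta\}}{120\,n^4(1+G)}\Big)^{1/\beta}.$$

**Lemma 3.** *Let Assumptions 1 and 2 hold, fix $x^k$, and let $\tau=\tau_k\le\tau_*$. Then $f(y)\le f(x^k)+\delta/(12q)$. Moreover, the joint law of $y$ and two probes of every node changes by at most $1/(12q)$ in total variation when the probes are made ideal.*

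*Proof.* Let $h=f-\inf f+L$. Assumption 1, applied with a unit vector opposite to the partial gradient, gives $\|\nabla_{(i)}f\|\le h$ everywhere. Hence $\log h$ is $\sqrt q$-Lipschitz. Since $f(x^k)\le f(x^0)$, we have $\|\nabla f\|\le G$ within distance $q^{-1/2}$ of $x^k$.

All points used below lie within distance $3\sqrt n\,\tau\le q^{-1/2}$ of $x^k$. In particular, $f(y)-f(x^k)\le G\sqrt n\,\tau\le\delta/(12q)$.

We claim that every fixed $a\in\mathbb R^n$ with $\|a\|\le\tau^3$ satisfies

$$\mathbb E\|\nabla f(y+a)-\nabla f(y)\|\le5nG\tau^\beta.\tag{6}$$

Fix a coordinate $l$ and put $Q(x)=[f(x+\tau^2e_l)-f(x)]/\tau^2$. Let $y'$ be either $y$ or $y+a$, and let

$$Y=Q(y')-\partial_lf(y')=\int_0^1[\partial_lf(y'+r\tau^2e_l)-\partial_lf(y')]\,dr.$$

Assumption 1 gives $Y\le L\tau^{2\beta}$. A shift by $r\tau^2e_l$ changes the law of $y'$ by $r\tau/2$ in total variation, so $|\mathbb EY|\le G\tau/2$. Therefore

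$$\mathbb E|Y|=2\,\mathbb E\max\{Y,0\}-\mathbb EY\le2L\tau^{2\beta}+G\tau/2.$$

We also have $|Q(y+a)-Q(y)|\le2G\tau$. It follows that

$$\mathbb E|\partial_lf(y+a)-\partial_lf(y)|\le4L\tau^{2\beta}+3G\tau\le5G\tau^\beta,$$

and summing over $l$ proves (6).

Now draw the vectors $v$ of all the probes in advance, independently of $y$. There are fewer than $4q$ of them. Given $y$ and these vectors, the actual probes are independent Gaussian variables, and so are the ideal ones. Corresponding probes have the same variance, which is at least $\epsilon^2/q$, and their means differ by

$$\int_0^1\big\langle\nabla f(y+r\tau^3v/\|v\|)-\nabla f(y),\,v\big\rangle\,dr.$$

By (6), the expected absolute value of this difference is at most $5n^{3/2}G\tau^\beta$. Two Gaussian laws with equal variance are at total variation distance at most the difference of their means divided by twice the standard deviation. Summing over the probes and using $q\le n$ gives the bound $10n^3G\tau^\beta/\epsilon\le1/(12q)$. □

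### 2.1 Convergence and complexity analysis

**Theorem 4.** *Let Assumptions 1 and 2 hold, and suppose that $\tau_k\le\tau_*$ for all $k\ge k_0$. With probability one, Algorithm 1 stops at an $\epsilon$-stationary point. Its expected number of iterations is at most*

$$\overline K=k_0+6q+8\kappa M\Delta\,\epsilon^{-p},\qquad\kappa=\min\{3q,\ 30(q\log_2q)^\gamma\},$$

*and its expected number of oracle calls is at most $1+5\overline K+N_{\rm rej}$.*

*Proof.* Condition on the history before an iteration $k\ge k_0$, and let $\pi$ be the probability that $y$ is $\epsilon$-stationary. The method stops in this iteration with probability $\pi/(3q)$. If it does, we set $x^{k+1}=x^k$.

Let $Z=\varphi(g_i)$ if $y$ is not $\epsilon$-stationary, and $Z=0$ otherwise. Lemmas 1 and 3 give

$$f(x^k)-f(x^{k+1})\ge\delta Z-\frac{\delta}{12q}.$$

Since $Z\in[0,1]$ and no node is probed more than twice, Lemmas 2 and 3 give $\mathbb EZ\ge(1-\pi)/\kappa-1/(12q)$. Using $\kappa\le3q$, we get

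$$\frac{2\kappa}\delta\,\mathbb E[f(x^k)-f(x^{k+1})]+6q\,\mathbb P(\text{stop at iteration }k)\ge2(1-\pi)-1+2\pi=1.$$

The decreases of $f$ add up to at most $\Delta$, and the method stops at most once. Taking expectations and summing over $k\ge k_0$, we find that the expected number of these iterations is at most $2\kappa\Delta/\delta+6q$. This proves the bound $\overline K$. The output satisfies (2) by the scan test.

Apart from rejected trial points, an iteration evaluates $f(y)$, one partial gradient and at most one trial point. The selection adds on average $q/(3q)+4D/(3D)<2$ calls. Adding the evaluation of $f(x^0)$ and the bound of Lemma 1 completes the proof. □

**Remark 1.** The choice $\tau_k=2^{-k}$ uses no information about $f$ and gives $k_0=\lceil\log_2(1/\tau_*)\rceil$. The dimension $n$ then enters only through this additive logarithm. If the constants in the assumptions are known, $\tau_k=\tau_*$ gives $k_0=0$.

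### 2.2 Removing the logarithmic factor

The factor $\log_2q$ arises because every tournament runs down to a leaf. A fourth rule removes it by abandoning unpromising branches. Define the absolute constant

$$C_0=3+1536\Big(1+\sum_{j\ge1}j^82^{1-j}\Big).$$

**Algorithm 2.** Run Algorithm 1, but whenever the uniform rule is drawn, replace it with probability $1/2$ by the following *sieve*. Giving up means ending the iteration with $x^{k+1}=x^k$.

1. Assign the blocks to the leaves by a uniformly random permutation, and take a probe $X$ of the root.
2. Let $b$ be the smallest of $1,2,4,\dots,q$ with $b\ge X^2/\epsilon^2$, or $b=q$ if there is none. Give up with probability $1-1/b$.
3. Visit the $b$ nodes at depth $\log_2b$, which form generation 1. At a visited inner node of generation $j$, take a new probe. If its absolute value is at least $\epsilon/(4j^2)$, visit the two children, which belong to generation $j+1$. At a visited leaf, evaluate the partial gradient.
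4. Give up as soon as more than $6C_0b$ visits are required, or if no leaf is reached. Otherwise select the visited leaf with the largest $g_i$.

**Theorem 5.** *Under the hypotheses of Theorem 4, Algorithm 2 stops with probability one at an $\epsilon$-stationary point. Its expected number of oracle calls is at most*

$$C\Big(k_0+q+q^{\frac{1+\beta}{1+3\beta}}\,M\Delta\,\epsilon^{-\frac{1+\beta}\beta}\Big)+N_{\rm rej}.$$

*Proof.* The sieve costs at most $1+6C_0$ calls on average. It probes each node at most twice, and its permutation is independent of $y$. The proof of Theorem 4 therefore applies once we establish (4), for ideal probes, with $\kappa=\min\{3q,Cq^\gamma\}$. Here we read $\varphi(g_i)$ as zero when the sieve gives up.

The scan contributes $1/(3q)$. This also settles the finitely many $q$ with $q<4D^9$, so assume $q\ge4D^9$. Let $\mathcal B=\{i:w_i>D^{-9}\}$.

*Case 1: $H\ge W/2$.* The tournament contributes at least $1/(6D)\ge cq^{-\gamma}$.

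*Case 2: $|\mathcal B|>W/D$.* The tournament selects a block of $\mathcal B$ with probability at least $D^{-10}$. Such a block has $g_i\ge D^{-9/2}/2>1/q$. The contribution is thus at least $(4D^5)^{-p}/(3D^{11})\ge cq^{-\gamma}$.

*Case 3: $H<W/2$ and $|\mathcal B|\le W/D$.* Now $W\le2(\nu+2)$. With probability at least $1/4$ we have $W\le X^2/\epsilon^2\le4W$. In that event $b\le8W$, and either $b=q$ or $b\ge W$.

We show that, given such an $X$, items 3 and 4 select a block with $g_i>1$ with probability at least $1/2$. This is clear if $b=q$, so let $b\ge W$, and ignore the limit on visits for the moment. The path to a fixed block with $g_i>1$ is cut with probability at most

$$\sum_{j\ge1}\frac{\sqrt{2/\pi}}{4j^2}<\frac13.$$

The level of generation $j$ has $b2^{j-1}$ nodes, and at most $|\mathcal B|$ of them meet $\mathcal B$. By Markov's inequality for the fourth moment, a node $S$ passes its test with probability at most $768j^8w(S)^2$. Two distinct blocks share a node of this level with probability at most $1/(b2^{j-1})$. Summing over the level,

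$$\mathbb E\sum_Sw(S\setminus\mathcal B)^2\le D^{-9}W+\frac{W^2}{b2^{j-1}}\le b\,(D^{-9}+2^{1-j}).$$

The expected number of visits is therefore at most

$$b+2D|\mathcal B|+1536\,b\sum_{j=1}^Dj^8(D^{-9}+2^{1-j})\le C_0b.$$

The limit is exceeded with probability at most $1/6$, which leaves a success probability of at least $1/2$.

Altogether, the sieve selects a block with $g_i>1$ with probability at least $1/(64W)$. The sieve and the uniform rule are each used with probability at least $1/4$, so (5) yields

$$\mathbb E[\varphi(g_i)\mid y]\ge\frac1{512(\nu+2)}+\frac14\Big(\frac\nu{4q}\Big)^{p/2}.$$

The first term is at least $cq^{-\gamma}$ if $\nu\le(4q)^\gamma$, and the second is otherwise. □

**Remark 2.** An outer iteration of [1] may cost $q$ calls. If $q$ consecutive iterations of Algorithm 2 are grouped into an outer iteration of comparable expected cost, the leading term of the outer count is $\mathcal O(q^{-2\beta/(1+3\beta)}\epsilon^{-(1+\beta)/\beta})$. This improves [1, Theorem 8] by a power of $q$.

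**Remark 3.** The analysis assumes exact function values, and it charges one call for a probe although a probe moves many blocks. It suits black-box objectives. It gives no speedup in running time when the cost of an evaluation is proportional to the number of blocks changed. The constants of the sieve are very large, and its only purpose is to determine the exact order.

## 3 Lower complexity bounds

Let $\mathcal F(L,\Delta)$ be the class of continuously differentiable functions with $f(0)-\inf f\le\Delta$ and

$$\|\nabla_{(i)}f(x+U_is)-\nabla_{(i)}f(x)\|\le L\|s\|^\beta\quad\text{for all }i,\ x,\ s.$$

These functions satisfy Assumptions 1 and 2 with $L_i=L$, $\beta_i=\beta$ and $x^0=0$. In this section, a method may know all the parameters, call the oracle adaptively at arbitrary points, and return any point.

**Theorem 6.** *For each $\beta\in(0,1]$ there is $c_\beta>0$ with the following property. Let $q\ge1$, and let $L,\Delta,\epsilon>0$ satisfy $\Lambda:=L^{1/\beta}\Delta\epsilon^{-p}\ge1/c_\beta$. There is a block dimension for which both statements below hold.*

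*(a) Every randomized method making at most $c_\beta q^\gamma\Lambda$ calls returns, on some $f\in\mathcal F(L,\Delta)$, a point violating (2) with probability at least $1/2$.*

*(b) Every deterministic method making at most $c_\beta q\Lambda$ calls returns, on some $f\in\mathcal F(L,\Delta)$, a point violating (2).*

Take $\sigma_{\rm ini}=(2L)^{1/\beta}$ and $\tau_k=\tau_*$ in Theorem 5. By Markov's inequality, the resulting bound matches (a) for all sufficiently small $\epsilon$, up to a factor that depends only on $\beta$.

### 3.1 A family of hard functions

Fix nondecreasing $C^\infty$ functions $\phi,\psi,\theta$ on $\mathbb R$, with compactly supported derivatives, such that:

- $\phi=0$ on $(-\infty,0]$ and $\phi=1$ on $[1,\infty)$;
- $0\le\psi\le7$, and $\psi'\ge1$ on $[-3,3]$;
- $\theta(a)=a$ on $[-\frac12,\frac12]$, $|\theta|\le1$ and $\theta'\le1$.

We first build a chain in the sense of [5] whose Hölder constant does not grow with its length.

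**Lemma 7.** *Let $T$ be a power of two. There are indices $1=k_1<\dots<k_T\le N$, a number $B>0$, and a smooth $P:\mathbb R^N\to[0,CT]$ with bounded, nonnegative partial derivatives, such that:*

*(a) $\|\nabla P(z+s)-\nabla P(z)\|\le C\|s\|^\beta$ for all $z,s$;*

*(b) $\sum_{\ell=1}^T(\partial_{k_\ell}P(z))^2|s_{k_\ell}|^{2\beta}\le C\|s\|^{2\beta}$ for all $z,s$;*

*(c) if $z_j\le1$ for all $j\ge k$, then $P(z)=P(z_1,\dots,z_k,0,\dots,0)$;*

*(d) if $z_j\ge-3$ for all $j$ and $z_N\le1$, then some $k$ has $\partial_kP(z)\ge1$ and $z_k\le B$.*

*Proof.* For $\beta=1$, take $N=T$ and

$$P(z)=\psi(z_1)+\sum_{k=2}^T\phi(z_{k-1}-1)\psi(z_k).$$

The partial derivatives are bounded by $C$, and the Hessian is tridiagonal with entries bounded by $C$. This gives (a) and (b), and (c) is immediate. For (d), take the first $k$ with $z_k<2$.

For $\beta<1$, let $r_h=2^{h/(1+\beta)}$, $A_0=7$ and $A_h=2A_{h-1}+21r_h$. Since $\sum_h2^{-h}r_h<\infty$, we have $A_h\le C2^h=Cr_h^{1+\beta}$.

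Start from $P_0=\psi$. The argument of $P_h$ is $z=(z',\xi,z'',\zeta)$, where $z'$ and $z''$ are arguments of $P_{h-1}$ and $\xi,\zeta\in\mathbb R$. With $\chi=\phi(\xi/r_h-2)$ and $\eta(z')=\phi(z'_{\rm last}/r_{h-1}-1)$, define

$$P_h=(1-\chi)P_{h-1}(z')+\chi\,[A_{h-1}+P_{h-1}(z'')]+r_hQ_h,$$

$$Q_h=[\eta(z')+\phi(\xi/r_h-1)]\,\psi(\xi/r_h)+\chi\,\eta(z'')\,\psi(\zeta/r_h).$$

By induction, $0\le P_h\le A_h$ and all partial derivatives are nonnegative. We take $P=P_{\log_2T}$, and let $k_1,\dots,k_T$ index the arguments of the $T$ copies of $P_0$.

(a) With the natural embeddings of the gradients,

$$\nabla P_h=(1-\chi)\nabla P_{h-1}(z')+\chi\nabla P_{h-1}(z'')+Y_h,\tag{7}$$

$$Y_h=[A_{h-1}+P_{h-1}(z'')-P_{h-1}(z')]\nabla\chi+r_h\nabla Q_h.$$

The first and second derivatives of $\chi$ and $Q_h$ are bounded by $C/r_h$ and $C/r_h^2$, respectively. Thus $\|Y_h\|\le Cr_h^\beta$, and (7) gives $\|\nabla P_h\|\le C\sum_{j\le h}r_j^\beta\le Cr_h^\beta$. In turn, $Y_h$ is $Cr_h^{\beta-1}$-Lipschitz.

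The weights $1-\chi$ and $\chi$ add up to one, so the modulus of continuity $\omega_h$ of $\nabla P_h$ satisfies

$$\omega_h(a)\le\omega_{h-1}(a)+C\min\{r_h^\beta,\ r_h^{\beta-1}a\},\qquad\omega_0(a)\le C\min\{1,a\}.$$

Summing the geometric series over $r_h\le a$ and over $r_h>a$ proves (a).

(b) For $h\ge2$, the vector $Y_h$ has no component along the arguments of the copies of $P_0$. By (7), the part of $\nabla P_h$ along those arguments has norm at most $\sup\|\nabla P_1\|\le C$. The cases $h=0,1$ are immediate, and (b) follows.

(c) We use induction on $h$. If $k$ lies in $z'$, then $P_h=P_{h-1}(z')$. If $k$ is the index of $\xi$, then $\chi=0$, so $z''$ and $\zeta$ do not appear. If $k$ lies in $z''$, then $\eta(z'')=0$, so $\zeta$ does not appear and $z''$ enters only through $P_{h-1}$. The last index needs no argument.

(d) We argue by induction under the weaker hypothesis $z_{\rm last}<2r_h$, with $B=3r_h$. The case $h=0$ is clear. Every term of every partial derivative is nonnegative, so it suffices to find one term that is at least 1.

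- If $\xi\le2r_h$, then $\chi=0$. Either the induction hypothesis applies to $z'$, or $\eta(z')=1$ and $\partial_\xi P_h\ge1$.
- If $2r_h<\xi<3r_h$, then $\phi(\xi/r_h-1)=1$ and $\partial_\xi P_h\ge1$.
- If $\xi\ge3r_h$, then $\chi=1$. Either the induction hypothesis applies to $z''$, or $\eta(z'')=1$ and $\partial_\zeta P_h\ge1$. □

We now hide each variable of $P$ in one block, and mask the variables $k_1,\dots,k_T$ with small gradients in the other blocks. Put $t=q^{-1/(p+2)}$, so that

$$t^{-p}=qt^2=q^\gamma.$$

Each block has dimension $Nd$ and is written $x_{(i)}=(x_{1i},\dots,x_{Ni})$ with $x_{ki}\in\mathbb R^d$. The *data* of index $k$ consist of a block $i_k$ and vectors $u_{k1},\dots,u_{kq}\in\mathbb R^d$. The data are *admissible* if, for every $k$:

- $\frac12\le\|u_{ki_k}\|\le2$;
- for $i\ne i_k$, we have $\|u_{ki}\|\le2t$ if $k\in\{k_1,\dots,k_T\}$, and $u_{ki}=0$ otherwise.

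With $b_{ki}=\langle u_{ki},x_{ki}\rangle$, define

$$z_k(x)=b_{ki_k}+\theta\Big(\sum_{i\ne i_k}t^p\,\theta(t^{-p}b_{ki})\Big),\qquad\mu_k(x)=\max\{0,-1-b_{ki_k}\},$$

$$F(x)=-P(z(x))+\sum_{i=1}^q\Big[\Big(1+\sum_{k:\,i_k=i}\mu_k(x)^2\Big)^{1/2}-1\Big].$$

For admissible data, $\|\nabla_{(i)}F\|\le G_F:=2\sup\|\nabla P\|+2$. Put $\Gamma=2(G_F+1)$ and $R=\max\{\Gamma^{1/\beta},12\Gamma(B+1)\}$. These numbers do not depend on $d$.

The map $\rho(v)=2R\,\theta\big(\|v\|/(2R)\big)\,v/\|v\|$ is the identity for $\|v\|\le R$. It satisfies $\|\rho\|\le2R$ and $\|\rho'\|\le1$, and $\rho'$ is $(C/R)$-Lipschitz. Let $\bar x$ be obtained by applying $\rho$ to each block of $x$, and set

$$f(x)=F(\bar x)+\Gamma\sum_{i=1}^q\sqrt{R^2+\|x_{(i)}\|^2}.\tag{8}$$

**Lemma 8.** *For admissible data, the function (8) belongs to $\mathcal F(C_1,C_1T)$, where $C_1$ depends only on $\beta$. If $z_N(\bar x)\le1$, then $\max_i\|\nabla_{(i)}f(x)\|\ge1/3$.*

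*Proof.* The bound on $f(0)-\inf f$ follows from $F(0)\le0$ and $F\ge-CT$.

Move block $i$ by $s=(s_1,\dots,s_N)$. Then $z(x)$ moves by at most $2\|s\|$. The vector $\nabla_{x_{ki}}z_k$ has norm at most 2, and it is constant unless $k\in\{k_1,\dots,k_T\}$ and $i\ne i_k$. In that case it changes by at most

$$C\min\{t,\ t^{2-p}\|s_k\|\}\le Ct^{1+\beta-p\beta}\|s_k\|^\beta=C\|s_k\|^\beta.$$

By Lemma 7(a) and (b), $\nabla_{(i)}(P\circ z)$ changes by at most $C\|s\|^\beta$. The remaining part of $\nabla_{(i)}F$ is bounded by 2 and 4-Lipschitz, so it obeys the same estimate. Composing with $\rho$ and adding the last term of (8) contributes at most $C\Gamma\min\{1,\|s\|/R\}\le C\|s\|^\beta$. This proves the first claim.

For the second, if some $\|x_{(i)}\|\ge R$, then $\|\nabla_{(i)}f(x)\|\ge\Gamma/\sqrt2-G_F\ge1$. Otherwise $\bar x=x$ and

$$\nabla_{(i)}f(x)=\nabla_{(i)}F(x)+\lambda_ix_{(i)},\qquad0\le\lambda_i\le\Gamma/R.$$

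Suppose first that some $\mu_k\ge1$. Let $i=i_k$ and $\mu=(\mu_j)_{j:\,i_j=i}$. Let $v$ have pieces $\mu_ju_{ji}$ for these $j$ and zero pieces elsewhere. Since $\partial_jP\ge0$ and $\mu_jb_{ji}\le0$,

$$\langle\nabla_{(i)}f(x),v\rangle\le-\|v\|^2/\sqrt{1+\|\mu\|^2}.$$

As $\|v\|\ge\|\mu\|/2$ and $\|\mu\|\ge1$, we get $\|\nabla_{(i)}f(x)\|\ge1/(2\sqrt2)>1/3$.

If all $\mu_k<1$, then all $z_k\ge-3$. Take $k$ from Lemma 7(d) and put $u=u_{ki_k}$. Since $b_{ki_k}\le B+1$, we have $\langle\nabla_{x_{ki_k}}f(x),u\rangle\le-\|u\|^2+1/12$. Dividing by $\|u\|\ge1/2$ gives $\|\nabla_{(i_k)}f(x)\|\ge1/3$. □

### 3.2 Proof of Theorem 6

We strengthen the oracle so that a query $(x,j)$ returns both $f(x)$ and $\nabla_{(j)}f(x)$. We regard the output of the method as one more query, followed by arbitrary ones. It suffices to prove the following two statements for admissible functions (8).

- **(A)** Against a randomized method, there is a function for which, with probability at least $1/2$, the first $\lfloor q^\gamma T/32\rfloor$ queries all satisfy $z_N(\bar x)\le1$.
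- **(B)** Against a deterministic method, there is a function for which the first $qT$ queries all do so.

Indeed, let $\alpha=(4C_1\epsilon/L)^{1/\beta}$, and let $T$ be the largest power of two not exceeding $(4C_1)^{-p}\Lambda$. By Lemma 8, the function $4\epsilon\alpha f(\cdot/\alpha)$ belongs to $\mathcal F(L,\Delta)$ and violates (2) at the rescaled queries. With $c_\beta=(4C_1)^{-p}/128$ we have $T\ge64c_\beta\Lambda\ge64$. Hence (A) and (B) cover the budgets of the theorem together with the output.

**Proof of (A).** Fix the random seed of the method. Draw the data independently for different $k$, as follows. The block $i_k$ is uniform. Given $i_k$, the vectors are independent, with $u_{ki_k}\sim\mathcal N(0,I/d)$. For $i\ne i_k$, take $u_{ki}\sim\mathcal N(0,t^2I/d)$ if $k\in\{k_1,\dots,k_T\}$, and $u_{ki}=0$ otherwise. The data are admissible with probability tending to one as $d\to\infty$. Put $m=\lceil q^\gamma/4\rceil$.

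*A simulated oracle.* We answer the queries in $T$ phases. In phase $\ell$, let $k=k_\ell$, and let $J$ be the set of blocks named by the earlier queries of this phase. A query $(x,j)$ is answered using the function obtained from (8) by three replacements: $z_{k'}$ by zero for $k'>k$, $\mu_{k'}$ by zero for $k'\ge k$, and $z_k$ by

$$\sum_{i\in J}t^p\theta(t^{-p}b_{ki})+\sum_{i\notin J}b_{ki}.\tag{9}$$

The phase ends after this query if $j=i_k$ or if the query is the $m$-th of the phase.

The answer does not involve $i_k$. It is determined by the data of the indices below $k$, the vectors $u_{ki}$ with $i\in J\cup\{j\}$, and the single linear measurement $\sum_{i\notin J}\langle u_{ki},\bar x_{ki}\rangle$.

*The simulation is faithful.* Call a pair $(k',i)$ *hidden* if $k'>k$, or if $k'=k$ and $i\notin J$. Call a query *regular* if $|\langle u_{k'i},\bar x_{k'i}\rangle|<t^p/(4q)$ for all hidden pairs.

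We always have $i_k\notin J$ and $|J|t^p<1/4$. Near a regular query, therefore, $z_k$ equals (9), and $|z_{k'}|<1$ and $\mu_{k'}=0$ for all $k'\ge k$. By Lemma 7(c), the simulated answer is the true one. Moreover, $z_N(\bar x)\le1$.

Fix a pair $(k',i)$ and condition on all the data except $u_{k'i}$. While the pair is hidden, the run depends on $u_{k'i}$ only through inner products with adaptively chosen vectors. There are at most $mT$ of these, each of norm at most $2R$. Orthonormalize them in order. The coordinates of $u_{k'i}$ along the resulting directions are conditionally centered Gaussian, with variance at most $1/d$. The largest squared inner product thus has expectation at most $4R^2mT/d$.

By Markov's inequality and a union bound over the $Nq$ pairs, all queries are regular with probability tending to one as $d\to\infty$, uniformly over methods.

*Phases are long.* Condition on the data of the indices below $k=k_\ell$, which determine the earlier phases. Run phase $\ell$ for $m-1$ queries while ignoring its stopping rule, and let $J$ be the final set of named blocks. The actual phase has $m$ queries exactly when $i_k\notin J$.

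Let $u=(u_{k1},\dots,u_{kq})$. Let $\Pi$ be the orthogonal projector onto the span of all linear functionals of $u$ observed in these queries, and let $E_i$ be the projector onto the $i$-th component of $u$. The span consists of the components in $J$ and at most $m-1$ further directions. Hence

$$\sum_{i\notin J}\operatorname{tr}(\Pi E_i)\le m-1.\tag{10}$$

Let $\mathbb E_0$ refer to $u\sim\mathcal N(0,t^2I/d)$. Under this law, successive conditioning shows that, given the observations, $(I-\Pi)u$ is centered Gaussian with covariance $t^2(I-\Pi)/d$.

The law of $u$ given $i_k=i$ is obtained by adding an independent shift $a\sim\mathcal N(0,(1-t^2)E_i/d)$. We use the Gaussian likelihood ratio, integrate out $(I-\Pi)u$, and apply $e^r\ge1+r$:

$$\begin{aligned}\mathbb P(i\notin J\mid i_k=i)&=\mathbb E_0\Big[\mathbf 1_{\{i\notin J\}}\,\mathbb E_a\exp\Big(\frac d{t^2}\big(\langle\Pi a,u\rangle-\tfrac12\|\Pi a\|^2\big)\Big)\Big]\\&\ge\mathbb E_0\Big[\mathbf 1_{\{i\notin J\}}\Big(1-\frac{\operatorname{tr}(\Pi E_i)}{2t^2}\Big)\Big].\end{aligned}$$

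Averaging over $i$ and using (10), the phase has $m$ queries with probability at least

$$1-\frac{m-1}q-\frac{m-1}{2qt^2}\ge1-\frac14-\frac18=\frac58.$$

The expected number of shorter phases is thus at most $3T/8$. By Markov's inequality, with probability at least $4/7$ there are at least $T/8$ phases with $m$ queries. The simulation then lasts at least $mT/8\ge q^\gamma T/32$ queries.

For large $d$, with probability at least $1/2$ this event holds, the data are admissible, and all queries are regular. Averaging over the seed and then fixing suitable admissible data proves (A).

**Proof of (B).** Take $d>qT$ and $u_{ki}=0$ for $i\ne i_k$. We choose the other data during the first $qT$ queries, and we answer each query as if the vectors not yet chosen were zero.

Phase $\ell$ now lasts until all $q$ blocks have been named in it. Just before answering its last query, we let $i_{k_\ell}$ be the block that this query names. We also set $i_k=1$ for $k_\ell<k<k_{\ell+1}$, where $k_{T+1}=N+1$. For $k_\ell\le k<k_{\ell+1}$, we choose a unit vector $u_{ki_k}$ orthogonal to the pieces $\bar x_{ki_k}$ of all queries so far, including the current one.

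Each complete phase has at least $q$ queries, so the first $qT$ queries fit into $T$ phases. After them we fix the remaining data in the same way, using for an unfinished phase a block that it has not named.

For the resulting function, every query of phase $\ell$ has $z_k(\bar x)=0$ for all $k\ge k_\ell$. Only the last query of a complete phase names $i_{k_\ell}$. By Lemma 7(c), all the answers given were correct, and (B) follows. □

## 4 Conclusions

Under the blockwise Hölder condition of [1], with $f$ bounded below and exact evaluations, selecting blocks by function values reduces the leading term of the expected oracle cost from $q\,\epsilon^{-(1+\beta)/\beta}$ to $q^{(1+\beta)/(1+3\beta)}\epsilon^{-(1+\beta)/\beta}$. For criterion (2), small $\epsilon$ and sufficiently large blocks, this order is optimal, and randomization is necessary to attain it.

The upper bounds also apply to the weaker criterion $\|\nabla f(x)\|_\infty\le\epsilon$ and to blocks of any size. The lower bounds use both the Euclidean norm on each block and a large block dimension. The following questions therefore remain open: (i) the optimal power of $q$ for the sup-norm criterion and for blocks of fixed size; (ii) the effect of noise in the function values; and (iii) the numerical behavior of the tournament rule, which we have not tested.
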